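\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\Hq}{\mathbb H}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}\newcommand{\F}{\mathcal F}\newcommand{\D}{\mathcal E}
\newcommand{\Sym}{\mathsf S}\newcommand{\tr}{\operatorname{tr}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Adaptive Probes for Tensor Frobenius-Norm Estimation:\\ Symmetric Tensors, Quaternions, and Permanents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Sun, and Xi estimate the squared Frobenius norm of an order-$d$ tensor by averaging about $(3/2)^d$ quaternion Gaussian contractions. We ask how many contractions any method needs. For real symmetric tensors of dimension $n$, probed with the same vector in every mode, we answer this for all $n,d\ge2$ and all approximation factors $K\ge2$. Up to a factor polynomial in $d$, the number is
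\[
\Bigl(1-\bigl(K\tbinom{n+d-1}{d}\bigr)^{-1/d}\Bigr)^{-(n-1)}
\]
for real, complex, and quaternion probes alike. The lower bound covers all adaptive algorithms. With a separate quaternion probe in each mode, $O(1.064^d)$ adaptive contractions estimate the norm of any real tensor to constant accuracy. We prove that the base of our algorithm is optimal among well-conditioned algorithms. Without any conditioning assumption, we prove an exponential lower bound with a smaller base. It holds for probes from every fixed finite-dimensional real algebra, even on symmetric tensors of dimension $d^2$. As an application, the permanent of any $n\times n$ positive semidefinite matrix can be approximated to relative error $\varepsilon$ by a randomized algorithm using $(4/3)^n\varepsilon^{-2}\operatorname{poly}(n)$ operations in exact real arithmetic.

\medskip\noindent\textbf{Key words.} tensor Frobenius norm, symmetric tensor, quaternion probe, query complexity, Gibbs sampler, permanent

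\medskip\noindent\textbf{MSC (2020).} 15A69, 15A15, 65C05, 65F35, 68Q17
\end{abstract}

\section{Introduction}

When a tensor $\A$ is available only through its contractions, finding $\mu=\|\A\|_F^2$ is a sampling problem. Chen, Sun, and Xi \cite{CSX} give three examples: residuals of low-rank approximations, empirical moment tensors, and higher derivatives. They ask what accuracy a modest number of contractions can deliver. Two of their three examples are symmetric, and for these we distinguish two kinds of access.

First, a \emph{modewise contraction} returns the vector $(\cdots(\A\times_dx_d)\cdots)\times_2x_2$ for probes $x_j$ over $\mathbb F\in\{\R,\C,\Hq\}$. This is the oracle of \cite{CSX}.

Second, for $\A$ in the space $\Sym^d(\R^n)$ of symmetric tensors, a \emph{directional query} returns
\[
\A x^d=\sum a_{i_1\cdots i_d}x_{i_1}\cdots x_{i_d},\qquad x\in\mathbb F^n .
\]
For a derivative tensor this is the cheap operation: Taylor arithmetic computes a real directional derivative with overhead $O(d^2)$ \cite{GUW}. A derivative in distinct directions can be as hard as a permanent.

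For both oracles, a \emph{$K$-estimator} is a randomized algorithm whose output satisfies $\widehat\mu\le\mu\le K\widehat\mu$ with probability at least $2/3$ on every input. It may choose each query from the earlier answers and may process the answers arbitrarily. Arithmetic is exact, and $c,C$ denote positive absolute constants.

Earlier work mostly concerns averages of independent probes. Rank-one probes are studied in \cite{BK,MA}, and the worst-case relative variances over $\R,\C,\Hq$ are $3^{d-1}-1$, $2^{d-1}-1$, and $(3/2)^{d-1}-1$ \cite{CSX}. Tensor-train probes avoid exponential growth when their rank grows linearly with $d$ \cite{CEMT,BKO}. Meyer, Swartworth, and Woodruff \cite{MSW} prove an exponential lower bound for adaptive real rank-one queries. They assume well-conditioned queries, and their hard tensors are not symmetric. For directional queries, B\"urgisser, Cucker, and Lairez \cite{BCL} estimate norms coarsely by sampling, and Pratt \cite{Pratt} identifies the cost of computing a linear functional exactly with its Waring rank.

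Put
\begin{equation}\label{Lambda}
N=\binom{n+d-1}{d},\qquad \Lambda(n,d,K)=\bigl(1-(KN)^{-1/d}\bigr)^{-(n-1)} .
\end{equation}
We prove four results.
\begin{enumerate}
\item \textit{The optimal number of directional queries.} For all $n,d,K\ge2$ and each of $\R,\C,\Hq$, the best $K$-estimator on $\Sym^d(\R^n)$ makes $\Lambda(n,d,K)$ queries, up to a factor polynomial in $d$ alone (Theorem~\ref{main}).

\item \textit{The rate for modewise quaternion probes.} Let $\kappa=\min_{0\le s\le1}2^{-s}\Gamma(2+s)$, so that $1/\kappa=1.0639\ldots$. For every real tensor, $\kappa^{-d}\varepsilon^{-2}\operatorname{poly}(d)$ adaptive contractions give relative error $\varepsilon$. Among algorithms with subexponential conditioning, the base cannot be lowered (Theorems~\ref{quat} and~\ref{cond}).

\item \textit{Symmetry and pooling do not remove the exponential cost.} Modewise probes from any fixed finite-dimensional real algebra require exponentially many contractions on $\Sym^d(\R^n)$ for $n\ge d^2$ (Theorem~\ref{pool}). This holds for every order and bracketing of the products and needs no conditioning assumption. Its base does not match the upper bound.

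\item \textit{Permanents.} Positive semidefinite permanents have a randomized approximation scheme with $(4/3)^n\varepsilon^{-2}\operatorname{poly}(n)$ real arithmetic operations and polynomial storage (Theorem~\ref{per}).
\end{enumerate}

Section~\ref{s:est} gives the estimator behind all the upper bounds, and Section~\ref{s:low} the tools for the lower bounds. Sections~\ref{s:sym} and~\ref{s:mode} treat the two oracles. Section~\ref{s:per} contains the application, and Section~\ref{s:end} states what remains open.

\section{An adaptive estimator}\label{s:est}

Let $\sigma$ be a probability measure on a set of probes, and let $\F$ be a finite-dimensional space of vector-valued functions in $L^2(\sigma)$. We can evaluate an unknown $f\in\F$ and want $\mu=\|f\|^2$. In this section, $\|\cdot\|$ without a subscript is the norm of $L^2(\sigma)$.

Fix a random pair $(x,\zeta)$ with $x\sim\sigma$, and call $\zeta$ a \emph{slice}. For $\tau>0$, put
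\[
W=1+|f|^2/\tau .
\]
One \emph{step} from $x$ draws $\zeta$ given $x$. It then draws a new point from the conditional law of $x$ given $\zeta$, reweighted by $W$. This is a two-stage Gibbs sampler. Its transition operator $P$ is self-adjoint on $L^2(W\sigma)$, satisfies $0\preceq P\preceq I$, and has Dirichlet form
\begin{equation}\label{dirichlet}
\D(\phi)=\langle\phi,(I-P)\phi\rangle_{W\sigma}=\min_{\chi}\E\bigl[W(x)(\phi(x)-\chi(\zeta))^2\bigr].
\end{equation}
Suppose that a group acts on the probes, preserves $\sigma$ and $|f|$, and commutes with $P$. Call a function \emph{admissible} if it is real, bounded, and invariant. For constants $K,L,\Lambda\ge1$ and $R\ge2$, we assume the following for all admissible $\phi$, all real functions $\chi$, and all $B\in\F$ with $\|B\|=1$:
\begin{align}
\operatorname{Var}_\sigma\phi&\le L\,\E(\phi(x)-\chi(\zeta))^2,\tag{A1}\\
\operatorname{dist}(\phi f,\F)^2&\le L\,\E\bigl[|f(x)|^2(\phi(x)-\chi(\zeta))^2\bigr],\tag{A2}\\
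\E\min\{K|B|^2,1\}&\ge1/\Lambda,\qquad \E\log|B|^2\ge-R.\tag{A3}
\end{align}

These conditions rule out a narrow bottleneck. By (A2), the part of $f$ behind a bottleneck would be close to a member of $\F$. By (A3), no member of $\F$ is concentrated on a very small set.

\begin{Lem}[Localization]\label{loc}
If $\phi$ is admissible and $\E\phi=0$, then
\[
\|\phi f\|\le\sqrt{3L\Lambda\,\D(\phi)}\,\bigl(\sqrt\mu+\sqrt{K\tau}\bigr).
\]
\end{Lem}
\begin{proof}
Since $W\ge1$, condition (A1) gives $\E\phi^2\le L\D(\phi)$, so we may assume $\D(\phi)>0$. Put $t^2=2L\Lambda\D(\phi)$, $\psi=(|\phi|-t)_+$, and $S=\{\psi>0\}$. Then $\sigma(S)\le1/(2\Lambda)$ by Chebyshev's inequality, and $\D(\psi)\le\D(\phi)$ by \eqref{dirichlet}.

Write $\psi f=B+\Delta$ with $B\in\F$ and $\Delta\perp\F$. As $|f|^2\le\tau W$, condition (A2) gives $\|\Delta\|^2\le L\tau\D(\phi)$. Outside $S$ we have $B=-\Delta$. If $B\ne0$, condition (A3) therefore gives
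\[
\frac1\Lambda\le\E\min\Bigl\{\frac{K|B|^2}{\|B\|^2},1\Bigr\}\le\frac1{2\Lambda}+\frac{K\|\Delta\|^2}{\|B\|^2}.
\]
Hence $\|\psi f\|^2\le(2K\Lambda+1)\|\Delta\|^2\le3KL\Lambda\tau\D(\phi)$. Now use $|\phi|\le t+\psi$.
\end{proof}

Adding a constant to $|f|^2$ is a form of defensive importance sampling \cite{Hes}. The cutoff argument is modelled on IMS localization for Schr\"odinger operators \cite{Simon}.

\medskip\noindent\textbf{Algorithm 1.} Adaptive norm estimation.
\begin{enumerate}
\item Draw $x\sim\sigma$ and put $Y=|f(x)|^2$. Return $0$ if $Y=0$. Otherwise form the grid $2^iY$, $|i|\le\lceil150(R+2)\rceil$. Label its first point \emph{low} and its last point \emph{high}.
\item To label another grid point $\tau$, start from $x\sim\sigma$, take a geometric number of steps (on $\{0,1,\dots\}$, with mean $T=192L\Lambda$), and record $1/W$ at the end. Average $\lceil C\log R\rceil$ independent runs. The label is \emph{high} if the average is at least $3/8$, and \emph{low} otherwise.
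\item By bisection, find and return a low point $\tau$ such that $2\tau$ is high.
\end{enumerate}

\begin{Thm}[Cost of the estimator]\label{alg}
Assume \textup{(A1)--(A3)}. With probability at least $0.9$, Algorithm~1 returns $\tau\le\mu\le162K\tau$ within $O(L\Lambda\log^2R)$ steps and draws from $\sigma$. If $K=1$ and $0<\varepsilon<1$, then $O(L\Lambda\varepsilon^{-2})$ further steps give $|\widehat\mu-\mu|\le\varepsilon\mu$, with overall probability at least $0.8$.
\end{Thm}
\begin{proof}
Assume $\mu>0$. Put $h=1/W$ and $\phi=(I+T(I-P))^{-1}h$, which is admissible. The value recorded in one run has mean
\[
p=\E\phi=\langle h,\phi\rangle_{W\sigma}=\|\phi\|_{W\sigma}^2+T\D(\phi)\le1 .
\]
The resolvent is positive semidefinite and fixes constants. Thus
\[
p\ge\langle h,1\rangle_{W\sigma}^2/\langle1,1\rangle_{W\sigma}=\tau/(\tau+\mu),
\]
and $p<1/2$ implies $\mu>\tau$. The formula for $p$ also gives $\|\phi f\|^2\le\tau$ and $\D(\phi)\le1/T$. Applying Lemma~\ref{loc} to $\phi-p$ yields
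\[
p\sqrt\mu\le\|\phi f\|+\|(\phi-p)f\|\le\sqrt\tau+\tfrac18\bigl(\sqrt\mu+\sqrt{K\tau}\bigr).
\]
So $p>1/4$ implies $\mu\le81K\tau$.

Bisection tests $O(\log R)$ points. By Hoeffding's inequality, with probability $0.99$ every average differs from its mean by less than $1/8$. Then every tested low point satisfies $\mu>\tau$, and every tested high point satisfies $\mu\le81K\tau$. By (A3) and $\E Y=\mu$, we have $\E|\log(Y/\mu)|\le R+2$. Hence the two end points enclose $\mu$ with probability $0.99$. Markov's inequality bounds the total number of steps, and the first claim follows.

Now let $K=1$ and $\tau\le\mu\le162\tau$. For admissible $\phi$, Lemma~\ref{loc} and (A1) give
\[
\|\phi-\E\phi\|_{W\sigma}^2\le CL\Lambda\,\D(\phi).
\]
So $P$ has spectral gap at least $1/(CL\Lambda)$ on invariant functions. In the stationary chain, the average of $h$ over $J$ steps has variance $O(L\Lambda/J)$ and mean $\tau/(\tau+\mu)\in[1/163,1/2]$. Starting from $\sigma$ multiplies failure probabilities by at most $163$. Take $J=\lceil CL\Lambda\varepsilon^{-2}\rceil$, apply Chebyshev's inequality, and solve for $\mu$.
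\end{proof}

\section{Planted tensors, unfolding ranks, and Gaussian moments}\label{s:low}

As in \cite{MSW}, our hard inputs consist of a structured tensor hidden in Gaussian noise. The stopping argument below is related to the truncation method of \cite{SER}. We write $\Pi_V$ for the orthogonal projection onto $V$.

\begin{Lem}[An estimator must see the planted tensor]\label{plant}
Consider a $K$-estimator for the squared norm on $\R^D$ that makes a bounded number of adaptive linear measurements. Run it on a standard Gaussian vector $\mathcal G$, and let $V$ be the span of its measurement vectors. Let $v$ be an independent random vector with $\PP\{\|v\|^2\ge D/2\}\ge1/2$. Then
\[
\PP\{K\|\Pi_Vv\|^2>150^{-2}\}\ge1/10 .
\]
In particular, $\E(K\|\Pi_Vv\|^2)^s\ge c$ for $0<s\le1$.
\end{Lem}
\begin{proof}
Fix $v$ with $\|v\|^2\ge D/2$ and put $\lambda=30\sqrt K$. With probability $0.99$ we have $\|\mathcal G\|^2\le100D$, and then $\|\mathcal G+\lambda v\|^2>100KD$. So the event $\{\widehat\mu\le100D\}$ is more likely on $\mathcal G$ than on $\mathcal G+\lambda v$, by at least $0.3$.

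Orthonormalize the measurements in the order in which they are made. Stop just before any measurement that would make $\lambda\|\Pi_Vv\|>1/5$. Given the past, a new unit measurement $e$ has law $\mathsf N(0,1)$ on the first input and $\mathsf N(\lambda\langle e,v\rangle,1)$ on the second. The stopped transcripts therefore have relative entropy at most $1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$. Hence the run on $\mathcal G$ is stopped with probability at least $0.2$. Average over $v$.
\end{proof}

To use this lemma we must control the whole span $V$. Bounds on individual queries are not enough, because nearly dependent queries can cancel and expose new directions. Unfolding ranks are unaffected by such cancellation, and the next theorem turns them into a moment bound.

Let $\mathcal T\in\C^k\otimes\Sym^d(\C^n)$ and $w(z)=\mathcal Tz^d\in\C^k$. Let $T_j$ be the $kn^{d-j}\times n^j$ unfolding of $\mathcal T$. Let $g\in\C^n$ be a standard complex Gaussian vector.

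\begin{Thm}[Fractional moments from unfoldings]\label{hankel}
Let $0<s<1$ and $a,b>0$ satisfy
\begin{equation}\label{ab}
\frac{x^s-y^s}{x-y}\le a\,x^{s-1}+b\,y^{s-1}\qquad(x,y>0).
\end{equation}
Then
\[
\E\|w(g)\|^{2s}\le\sum_{j=0}^d\Bigl(d!\binom dj a^jb^{d-j}\Bigr)^s\tr(T_j^*T_j)^s .
\]
\end{Thm}
\begin{proof}
For $t\ge0$ and $z\in\C^n$, define a matrix $X=X(t,z)$ by
\[
X_{(\ell,\alpha),\gamma}=(bt)^{|\alpha|/2}(at)^{|\gamma|/2}\,\frac{\partial^{\alpha+\gamma}w_\ell(z)}{\sqrt{\alpha!\,\gamma!}},
\]
where $1\le\ell\le k$ and $\alpha,\gamma$ are multi-indices of degree at most $d$. Put $\Phi(t,z)=\tr(X^*X)^s$. Then $\Phi(0,z)=\|w(z)\|^{2s}$. The matrix $X(1,0)$ is a direct sum of blocks with $|\gamma|=j$ and $|\alpha|=d-j$. In orthonormal bases of symmetric tensors, the $j$th block is $(d!\binom dja^jb^{d-j})^{1/2}T_j$. The claim is therefore $\E\Phi(0,g)\le\Phi(1,0)$.

For $t>0$, the rank of $X$ is the dimension of the span of all derivatives of $w$. It is constant, so $\Phi$ is smooth. Let $X_i=\partial X/\partial z_i$, and let $D_r$ and $D_c$ be diagonal with entries $|\alpha|$ and $|\gamma|$. Differentiation can be written as a shift of either index:
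\[
(X_i)_{(\ell,\alpha),\gamma}=\sqrt{\frac{\alpha_i+1}{bt}}\,X_{(\ell,\alpha+e_i),\gamma}=\sqrt{\frac{\gamma_i+1}{at}}\,X_{(\ell,\alpha),\gamma+e_i}.
\]
Thus the row and column spaces of $X_i$ lie in those of $X$, and
\begin{equation}\label{shifts}
\sum_iX_i^*X_i=\frac{X^*D_rX}{bt},\qquad\sum_iX_iX_i^*=\frac{XD_cX^*}{at},\qquad\partial_tX=\frac{D_rX+XD_c}{2t}.
\end{equation}

Use singular bases of $X$, and let $\lambda_p$ and $\lambda_q$ be the eigenvalues of $XX^*$ and $X^*X$. Since $X$ is holomorphic in $z$, every smooth $F$ satisfies
\[
\partial_i\bar\partial_i\tr F(X^*X)=\sum_{p,q}|(X_i)_{pq}|^2\,\frac{\lambda_pF'(\lambda_p)-\lambda_qF'(\lambda_q)}{\lambda_p-\lambda_q},
\]
with the quotient read as a derivative when $\lambda_p=\lambda_q$. This follows for powers from the product rule, and in general by approximation. Choose $F$ to vanish near $0$ and to equal $\lambda^s$ near the nonzero spectrum. Only terms with $\lambda_p,\lambda_q>0$ occur. Taking negative powers on the range, \eqref{ab} and \eqref{shifts} give
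\begin{align*}
\sum_i\partial_i\bar\partial_i\Phi
&\le sa\tr\Bigl[(XX^*)^{s-1}\sum_iX_iX_i^*\Bigr]+sb\tr\Bigl[(X^*X)^{s-1}\sum_iX_i^*X_i\Bigr]\\
&=\frac st\Bigl(\tr\bigl[D_c(X^*X)^s\bigr]+\tr\bigl[D_r(XX^*)^s\bigr]\Bigr)=\partial_t\Phi .
\end{align*}
Let $z_t$ be Brownian motion from $0$ with generator $\sum_i\partial_i\bar\partial_i$, so that $z_1$ has the law of $g$. By It\^o's formula, $\Phi(1-t,z_t)$ is a nonnegative local supermartingale on $[0,1)$. It is continuous at $t=1$, and Fatou's lemma completes the proof.
\end{proof}

The matrix $X$ is a Hankel form on Fock space. Comparisons between Schatten norms of such forms and Gaussian norms of their symbols go back to \cite{JPR,Wal}. Here we need explicit constants that do not depend on $n$, and unequal weights. The use of its rank is the method of partial derivatives \cite{NW}.

\begin{Cor}[Subspaces with few slices]\label{subspace}
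Let $V\subset\Sym^d(\C^n)$ have dimension at most $k$. Fix $d-j$ indices of the members of $V$ in all possible ways, and suppose that the resulting order-$j$ tensors span a space of dimension at most $\rho_j$. Under \eqref{ab},
\[
\E\|\Pi_Vg^{\otimes d}\|^{2s}\le(k\,d!)^s\sum_{j=0}^d\Bigl(\binom dja^jb^{d-j}\Bigr)^s\rho_j^{1-s}.
\]
\end{Cor}
\begin{proof}
Let the components of $\mathcal T$ be the conjugates of an orthonormal basis of $V$. Then $\|w(g)\|=\|\Pi_Vg^{\otimes d}\|$, $\|T_j\|_F^2\le k$, and $\operatorname{rank}T_j\le\rho_j$. Concavity gives $\tr(T_j^*T_j)^s\le k^s\rho_j^{1-s}$.
\end{proof}

The choice $a=b=s/2$ always satisfies \eqref{ab}, because $t\mapsto st^{s-1}$ is convex.

\section{Symmetric tensors: the optimal number of directional queries}\label{s:sym}

Let $q_{\mathbb F}=q_{\mathbb F}(n,d,K)$ be the least worst-case number of directional queries over $\mathbb F$ made by a $K$-estimator on $\Sym^d(\R^n)$. The polynomial $t\mapsto\A(y+ty')^d$ is determined by $d+1$ real values. A quaternion query is determined by the restriction of $\A$ to the span of the four real components of the probe. Interpolation therefore gives
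\begin{equation}\label{fields}
q_\Hq\le q_\C\le q_\R,\qquad q_\R\le(d+1)q_\C,\qquad q_\R\le\binom{d+3}3q_\Hq .
\end{equation}

In this section $\sigma$ is uniform on the unit sphere of $\C^n$, and $\F$ is the space of homogeneous polynomials of degree $d$. The function $f(x)=\sqrt N\,\A x^d$ satisfies $\|f\|^2=\|\A\|_F^2$. For $n,d\ge2$ and $K\ge1$, put
\[
m=n-1,\qquad\theta=(KN)^{-1/d},\qquad r=\frac{m\theta}{1-\theta},\qquad z=(d!/K)^{1/d}.
\]
Since $|x_1|^2$ has the $\operatorname{Beta}(1,m)$ law,
\begin{equation}\label{tail}
1/\Lambda(n,d,K)=(1-\theta)^m=\PP\{KN|x_1|^{2d}\ge1\}.
\end{equation}
So $\Lambda$ is the expected waiting time until one sample from a rank-one tensor reaches $1/K$ of its mean.

\begin{Lem}[Basic properties of $\Lambda$]\label{props}
We have $r\le z<d$ and $\log\Lambda(n,d,K)\le z$. If $n>d^2$, then $\log\Lambda(n,d,K)\ge z-1$. For $t\ge1$, we have $\Lambda(n,d,K)\le t\Lambda(n,d,tK)$.
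\end{Lem}
\begin{proof}
We have $\theta=z/\bar m$, where $\bar m$ is the geometric mean of $m+1,\dots,m+d$. Superadditivity of the geometric mean gives $m+z\le\bar m\le m+d$. Hence
\[
z-zd/m\le m\theta\le\log\Lambda\le r\le z .
\]
Finally, $\partial\log\Lambda/\partial\log K=-r/d\ge-1$.
\end{proof}

Given $x$, let the slice $\zeta$ be a uniformly random complex two-dimensional subspace containing $x$. Given $\zeta$, the point $x$ is uniform on its unit sphere. The next lemma is an $L^2$ form of low-degree testing along lines \cite{RS}.

\begin{Lem}[Testing on planes]\label{lines}
Let $p\ge0$ be an integer, and let $F\in L^2(\sigma)$ satisfy $F(e^{it}x)=e^{ipt}F(x)$. Let $\Pi F$ and $\Pi_\zeta F$ be its projections onto the homogeneous polynomials of degree $p$, on the spheres of $\C^n$ and of $\zeta$ respectively. Then
\[
\|F-\Pi F\|^2\le(p+2)\,\E|F(x)-\Pi_\zeta F(x)|^2 .
\]
\end{Lem}
\begin{proof}
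The expectation on the right is $\langle F,(I-Q)F\rangle$, where $QF(x)=\E[\Pi_\zeta F(x)\mid x]$. The projection $\Pi_\zeta$ has kernel $(p+1)(y^*x)^p$. Therefore
\[
QF(x)=(p+1)\,\E\bigl[\bar\alpha^pF(\alpha x+\beta\xi)\bigr],
\]
where $(\alpha,\beta)$ and $\xi$ are independent uniform unit vectors in $\C^2$ and $x^\perp$.

Our function space is the orthogonal sum of the spaces of spherical harmonics of bidegree $(p+l,l)$, $l\ge0$. These are inequivalent irreducible representations of the unitary group \cite[Chapter~12]{Rudin}. So $Q$ acts on each as a scalar $\lambda_l$, and $\lambda_0=1$.

To find $\lambda_l$, take $F(y)=y_1^{p+l}\bar y_2^{\,l}$ and $x=(e_1+e_2)/\sqrt2$. Then $\xi_1=-\xi_2=\omega/\sqrt2$ with $|\omega|\le1$. Only terms invariant under the phase of $\beta$ survive, so
\begin{align*}
\lambda_l&=(p+1)\,\E\Bigl[\bar\alpha^p(\alpha+\beta\omega)^{p+l}\,\overline{(\alpha-\beta\omega)}^{\,l}\Bigr]\\
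&=(p+1)\sum_{j=0}^l(-1)^j\binom{p+l}j\binom lj\frac{(p+l-j)!\,j!}{(p+l+1)!}\,\E|\omega|^{2j}
=\frac{p+1}{p+l+1}\,\E(1-|\omega|^2)^l .
\end{align*}
Thus $1-\lambda_l\ge1/(p+2)$ for $l\ge1$.
\end{proof}

We also use a theorem of Lieb and Solovej \cite[Theorem~2.1]{LS}. For every unit tensor $\mathcal B\in\Sym^d(\C^n)$ and every concave $\Theta:[0,1]\to\R$,
\begin{equation}\label{LS}
\E\,\Theta(|\mathcal Bx^d|^2)\ge\E\,\Theta(|x_1|^{2d}).
\end{equation}

\begin{Thm}[Directional query complexity]\label{main}
For all $n,d\ge2$ and $K\ge2$,
\[
c\,d^{-1}\Lambda(n,d,K)\le q_\C(n,d,K)\le C\,d^2(\log d)^2\,\Lambda(n,d,K).
\]
By \eqref{fields}, $q_\R$ and $q_\Hq$ also equal $\Lambda(n,d,K)$ up to factors polynomial in $d$. Moreover, for $0<\varepsilon<1$ and every $\A\in\Sym^d(\C^n)$,
\[
O\bigl(d^2(\varepsilon^{-2}+\log^2d)\,\Lambda(n,d,1)\bigr)
\]
complex directional queries give relative error $\varepsilon$ with probability at least $0.8$.
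\end{Thm}
\begin{proof}
\emph{Upper bounds.} Use the group of scalars $e^{it}$. Lemma~\ref{lines} with $p=0$ gives (A1). For (A2), take $p=d$ and $F=\phi f$, and note that $\chi(\zeta)f$ is a homogeneous polynomial on $\zeta$. Both conditions hold with $L=d+2$.

Inequality \eqref{LS} with $\Theta(t)=\min\{KNt,1\}$, together with \eqref{tail}, gives the first part of (A3) with $\Lambda=\Lambda(n,d,K)$. With $\Theta(t)=\log(t+\delta)$ and $\delta\downarrow0$, it gives
\[
\E\log|B|^2\ge\log N-d\sum_{i=1}^{n-1}\frac1i\ge-d(1+\log d),
\]
because $N\ge(n/d)^d$. One step costs $d+1$ queries, which determine $f$ on $\zeta$.

Theorem~\ref{alg} now proves the relative-error claim. For $K\ge162$, apply that theorem with $K/162$ in place of $K$. For $2\le K<162$, take $\varepsilon=1/3$ and multiply the estimate by $3/4$. In both cases Lemma~\ref{props} shows that $\Lambda$ grows by a factor of at most $162$.

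\emph{Lower bound.} Consider a $K$-estimator making $k$ complex queries. Apply Lemma~\ref{plant} on $\Sym^d(\R^n)$ with $v=\sqrt N\operatorname{Re}(u^{\otimes d})$, where $u\sim\sigma$. By phase invariance,
\[
\|v\|^2=\tfrac N2\bigl(1+\operatorname{Re}(u^Tu)^d\bigr)
\]
is at least $N/2$ with probability at least $1/2$. Writing $V$ for the complexified span of the measurements, we obtain
\begin{equation}\label{need}
\E\bigl(KN\|\Pi_Vu^{\otimes d}\|^2\bigr)^s\ge c\qquad(0<s\le1),
\end{equation}
where $V$ is independent of $u$.

The space $V$ is spanned by at most $2k$ tensors $x^{\otimes d}$ and $\bar x^{\otimes d}$, so $\rho_j\le2k$. Take $s=r/d$, which is less than $1$ by Lemma~\ref{props}, and $a=b=s/2$. Corollary~\ref{subspace} and $d!\le e\sqrt d\,(d/e)^d$ give
\[
\E\|\Pi_Vg^{\otimes d}\|^{2s}\le2k\,(d!\,s^d)^s(d+1)^{1-s}\le6dk\,(r/e)^r .
\]
To replace $g$ by $u$, divide by
\[
\E\|g\|^{2r}=\frac{\Gamma(m+1+r)}{\Gamma(m+1)}\ge\exp\int_m^{m+r}\log t\,dt=\frac{(m+r)^{m+r}}{m^me^r}.
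\]
Since $r/(m+r)=\theta$, this yields $\E\|\Pi_Vu^{\otimes d}\|^{2s}\le6dk\,\theta^r(1-\theta)^m$. Also $(KN)^s=\theta^{-r}$. The left side of \eqref{need} is therefore at most $6dk/\Lambda(n,d,K)$.
\end{proof}

The theorem gives the whole tradeoff between cost and accuracy. For example, let $n>d^2$ and $K=t^d\ge2$. By Lemma~\ref{props}, the optimal number of directional queries is
\[
\exp\bigl(d/(et)+O(\log d)\bigr).
\]
So in high dimension, every fixed exponential approximation factor still requires exponentially many directional queries.

\section{Modewise probes: the quaternion rate and the limits of pooling}\label{s:mode}

We return to the oracle of \cite{CSX}. For $\A\in\R^{n_1\times\cdots\times n_d}$ and $x_j\in\Hq^{n_j}$, it evaluates
\begin{equation}\label{f}
f(x)_i=\sum a_{ii_2\cdots i_d}\,(x_d)_{i_d}\cdots(x_2)_{i_2}.
\end{equation}
Let $Z,Z_2,\dots,Z_d$ be independent with law $\chi_4^2/4$. Then $\E Z^s=2^{-s}\Gamma(2+s)$. The minimum $\kappa=0.9398\ldots$ is attained at $s_*\approx0.48$.

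\begin{Thm}[Adaptive quaternion probes]\label{quat}
For every real tensor of order $d\ge2$ and every $0<\varepsilon<1$,
\[
O\bigl(d^{3/2}\kappa^{-d}(\varepsilon^{-2}+\log^2d)\bigr)
\]
modewise quaternion contractions estimate $\|\A\|_F^2$ to relative error $\varepsilon$ with probability at least $0.8$. The bound does not depend on the mode dimensions.
\end{Thm}
\begin{proof}
Let $\sigma$ be the law of independent standard quaternion Gaussian probes, and let $\F$ be the real space of all functions \eqref{f}. Then $\|f\|^2=\|\A\|_F^2$ \cite{CSX}.

Our slices are the ellipses of \cite{MAM}. Choose a uniform mode $j\in\{2,\dots,d\}$ and write $x_j=y\cos\vartheta+y'\sin\vartheta$, where $y,y'$ are independent standard probes and $\vartheta$ is a uniform angle. The slice consists of $j$, $y$, $y'$, and the other probes. Given $x$, the ellipse is $x_j\cos t+\xi\sin t$ for a fresh probe $\xi$. By real linearity, one new contraction determines $f$ on it.

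The group acts by $x_j\mapsto u_jx_j\bar u_{j-1}$, where $u_1,\dots,u_d$ are unit quaternions. It sends $f(x)$ to $u_df(x)\bar u_1$.

\emph{Conditions (A1) and (A2).} On each ellipse in mode $j$, project onto the span of $\cos\vartheta$ and $\sin\vartheta$, and then average over ellipses. By Mehler's formula, this operator multiplies a Hermite polynomial of degree $l$ in $x_j$ by $2\E\cos^{l+1}t$. That number is $1$ for $l=1$ and at most $3/4$ otherwise. Projecting onto constants gives $\E\cos^lt$ instead, which is at most $1/2$ for $l\ge1$.

Averaging over $j$ proves (A1) with $L=4d$. It also proves (A2) with $\F$ replaced by the space of all real-multilinear maps. It remains to show that the projection $B$ of $\phi f$ onto this larger space lies in $\F$.

The projection commutes with the group, so $B$ transforms as $f$ does. Fixing all tensor indices of $B$ gives a real-multilinear map $b:\Hq^{d-1}\to\Hq$ with
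\[
b(u_dq_d\bar u_{d-1},\dots,u_2q_2\bar u_1)=u_d\,b(q_d,\dots,q_2)\,\bar u_1 .
\]
Evaluate this at $q_d=\cdots=q_2=1$. Taking all $u_j$ equal shows that $b(1,\dots,1)$ commutes with all quaternions, so it is real. Taking $u_1=1$ and $u_j=p_j\cdots p_2$ gives $b(p_d,\dots,p_2)=p_d\cdots p_2\,b(1,\dots,1)$ for all unit $p_j$. Hence $B\in\F$.

\emph{Condition (A3).} Each successive contraction has the form $Qx_j$, where $Q$ is a quaternion matrix independent of $x_j$. By the singular value decomposition, $\|Qx_j\|^2$ is $\|Q\|_F^2$ times a convex combination of independent copies of $Z$, as observed in \cite{CSX}. Applying Jensen's inequality in modes $2,\dots,d$ in turn gives
\[
\E\,\Theta(|B|^2)\ge\E\,\Theta(Z_2\cdots Z_d)
\]
for concave $\Theta$ and unit $B\in\F$. Since $\E\log Z>-1$, we may take $R=d$.

Now reweight each $Z_j$ by $Z_j^{s_*}/\kappa$. Under the new law $\widetilde\PP$, the variables $\log Z_j$ have mean zero, finite variance, and a bounded density. With $S=\sum_j\log Z_j$, the local limit theorem gives
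\[
\E\min\{e^S,1\}\ge e^{-1}\kappa^{d-1}\,\widetilde\PP\{|S|\le1\}\ge c\,\kappa^d/\sqrt d .
\]
Apply Theorem~\ref{alg} with $K=1$ and $\Lambda=C\sqrt d\,\kappa^{-d}$.
\end{proof}

For the converse, normalize each query tensor $\mathcal X=x_d\otimes\cdots\otimes x_2$ to unit norm. Collect the four real components of all queries as the columns of one matrix. In the spirit of \cite{MSW}, call an algorithm \emph{$M$-conditioned}, where $M\ge1$, if on every input all nonzero singular values of this matrix are at least $1/M$ with probability $0.99$.

In the algorithm above, each new query contains a fresh Gaussian probe, and its other probes are real combinations of earlier ones. For fixed $d$ and $\varepsilon$, the Gram matrix of the columns thus tends to $I/4$ as the mode dimensions grow. So the algorithm is $3$-conditioned in high dimension.

\begin{Thm}[Optimality under conditioning]\label{cond}
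Let $n_2=\cdots=n_d=n\ge20d$. Every $M$-conditioned $K$-estimator needs at least $c\,\kappa^{-d}/(M\sqrt K)$ modewise quaternion contractions.
\end{Thm}
\begin{proof}
It suffices to treat $n_1=1$. Let $v=g_d\otimes\cdots\otimes g_2$ with independent real standard Gaussian factors. Then $\|v\|^2$ has mean $n^{d-1}$ and relative variance at most $e^{0.1}-1$. By Chebyshev's inequality, Lemma~\ref{plant} applies.

For a unit vector $x\in\Hq^n$, the variable $|g_j^Tx|^2$ is a convex combination of four independent $\chi_1^2$ variables. Concavity and symmetry give $\E|g_j^Tx|^{2s_*}\le\kappa$. The modulus is multiplicative, so $\E|\langle v,\mathcal X\rangle|^{2s_*}\le\kappa^{d-1}$ for every query. On the event that the $k$ queries are $M$-conditioned,
\[
\|\Pi_Vv\|^{2s_*}\le M^{2s_*}\sum_{i=1}^k|\langle v,\mathcal X_i\rangle|^{2s_*}.
\]
Lemma~\ref{plant} now gives $(KM^2)^{s_*}k\,\kappa^{d-1}\ge c$, and $s_*<1/2$.
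\end{proof}

\subsection{Arbitrary pooling on symmetric tensors}

A quaternion probe pools four real vectors in each mode. We now let a query use $\beta d$ real vectors in any way at all. Call a measurement $\A\mapsto\langle\A,\mathcal X\rangle$ \emph{$\beta$-pooled} if $\mathcal X\in\Sym^d(U)$ for some subspace $U\subset\R^n$ of dimension at most $\beta d$.

Consider a modewise contraction of a symmetric tensor over a real algebra of dimension $\beta$, in any order and with any bracketing. It consists of $\beta n$ such measurements. For each of them, $U$ is spanned by one coordinate vector and the real components of the probes.

\begin{Thm}[Unconditional exponential lower bound]\label{pool}
For each integer $\beta\ge1$ there is $\omega_\beta<1$ with the following property. For $d\ge2$, $n\ge d^2$, and $K\ge1$, every $K$-estimator on $\Sym^d(\R^n)$ that uses only $\beta$-pooled measurements needs at least $c\,\omega_\beta^{-d}/K$ of them. One that uses modewise contractions over real algebras of dimension $\beta$ needs at least
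\[
c\,\omega_\beta^{-d}/(\beta d^2K)
\]
contractions. For real or complex contractions, $1/\omega_\beta$ can be replaced by $e^{2/e}/2>1.043$.
\end{Thm}
\begin{proof}
Put $\nu=e(\beta+1)$. The span $V$ of $k$ pooled measurements has
\[
\rho_j\le k\binom{\beta d+j-1}j\le k\,\nu^j\binom dj .
\]
For $s\ge1/2$, Corollary~\ref{subspace} gives
\[
\E\|\Pi_Vg^{\otimes d}\|^{2s}\le k\,(d!)^s\omega^d,\qquad\omega=a^s\nu^{1-s}+b^s .
\]
We have $\E\|g\|^{2sd}\ge n^{sd}$ and $N\,d!\le(n+d)^d\le e\,n^d$. The proof of \eqref{need} applies to any linear measurements, so $eKk\,\omega^d\ge c$. It remains to satisfy \eqref{ab} with $\omega<1$.

Choose $s$ and $\eta=1-s$ with $s/\eta=4\nu$. Put $\gamma=s^{-s}(2\eta)^{-\eta}$ and $b=1-\gamma a^s$, where $a>0$ is small. By homogeneity, \eqref{ab} says that
\[
\varphi(x):=\frac{1-x^s}{1-x}\le a\,x^{-\eta}+b\qquad(x>0).
\]
For $x\le x_0=2^{-1/\eta}$, we have $1-\varphi(x)\ge x^s-x\ge x^s/2$. The weighted arithmetic--geometric mean inequality gives $ax^{-\eta}+x^s/2\ge\gamma a^s$, which settles this range. The function $\varphi$ is decreasing and $\varphi(x_0)<1$. Hence $\varphi(x)\le b$ for all $x\ge x_0$ once $a$ is small. Finally, $s\gamma=(2\nu)^\eta$, so
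\[
\omega\le1+a^s\bigl(\nu^\eta-(2\nu)^\eta\bigr)<1 .
\]

To count contractions, restrict the inputs to tensors supported on the first $d^2$ coordinates. For real or complex contractions, $V$ is spanned by $k$ symmetrized rank-one tensors, so we may take $\nu=1$. Then $a=b=s/2$ and $s=2/e$ give $\omega=2e^{-2/e}$.
\end{proof}

\section{Application to positive semidefinite permanents}\label{s:per}

Ryser's formula computes an $n\times n$ permanent in $O(n2^n)$ operations \cite{Ryser}. F\"urer \cite{Fur} obtains about $3^{n/2}$ for complex matrices, under an error criterion that allows for cancellation. For positive semidefinite matrices, polynomial time gives simply exponential approximation factors \cite{AGOS}, and it gives small relative error when the spectrum lies in $[1,2]$ \cite{Bar}. Constant-factor approximation on the whole cone is NP-hard \cite{Mei}. Our estimator gives small relative error with no spectral restriction.

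We count exact real arithmetic operations, comparisons, square roots, and draws of uniform or Gaussian variables at unit cost.

\begin{Thm}[Approximation scheme]\label{per}
Let $H\in\C^{n\times n}$ be Hermitian positive semidefinite, with $n\ge2$, and let $0<\varepsilon<1$. With probability at least $2/3$, $\operatorname{per}H$ can be approximated to relative error $\varepsilon$ in
\[
O\bigl(n^{7/2}(4/3)^n(\varepsilon^{-2}+\log^2n)\bigr)
\]
operations, storing $O(n^2)$ numbers.
\end{Thm}
\begin{proof}
Write $H_{ij}=v_i^*v_j$ with $v_i\in\C^n$, and let $\A$ be the symmetrization of $v_1\otimes\cdots\otimes v_n$. Then
\[
\operatorname{per}H=n!\,\|\A\|_F^2,\qquad\A x^n=\prod_{i=1}^nv_i^Tx .
\]
Here $d=n$ and $N=\binom{2n-1}n$. The number $K_0=4^n/N$ lies in $[1,4\sqrt n]$, and \eqref{Lambda} gives $\Lambda(n,n,K_0)=(4/3)^{n-1}$. By Lemma~\ref{props}, $\Lambda(n,n,1)\le4\sqrt n\,(4/3)^{n-1}$. The algorithm of Theorem~\ref{main} thus takes $O(n^{3/2}(4/3)^n(\varepsilon^{-2}+\log^2n))$ steps.

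In one step, we expand the product as a binary form on $\zeta$, in $O(n^2)$ operations. Its coefficients give the mean $\mu_\zeta$ of $|f|^2$ on the sphere of $\zeta$. The reproducing kernel gives $|f|^2\le(n+1)\mu_\zeta$ there. Rejection sampling with envelope $1+(n+1)\mu_\zeta/\tau$ therefore needs at most $n+1$ trials on average, each of cost $O(n)$. Abort if the total work exceeds a large constant times its bound in expectation.
\end{proof}

If $H$ has rank $\ell\ge2$, we may take $v_i\in\C^\ell$. The exponential factor then improves to $\Lambda(\ell,n,1)$.

\section{Conclusion}\label{s:end}

For directional queries to symmetric tensors, formula \eqref{Lambda} gives the cost of norm estimation up to factors polynomial in the order, for all $n,d,K\ge2$. Quaternions offer at most a polynomial gain there. For modewise quaternion contractions, adaptivity lowers the base from the variance constant $3/2$ to $1/\kappa<1.064$. No fixed finite-dimensional probe algebra removes the exponential cost, even for symmetric tensors.

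We have proved that $1/\kappa$ is optimal only for subexponentially conditioned algorithms, and removing that assumption is open. The base $4/3$ is optimal for general symmetric tensors with $n=d$ under directional queries. A permanent algorithm that uses the product structure may do better. All our bounds assume exact arithmetic.

\end{document}
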